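\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rc}{R_{\mathrm{Corr}}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\zo}{0\text{-}1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\title{On the Stationary Points of Symmetric Losses\\ for Learning from Corrupted Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Symmetric losses allow the balanced error rate (BER) and the area under the ROC curve (AUC) to be optimized from corrupted labels without knowing the noise rates. Bounded symmetric losses are non-convex, however, and their distribution-free guarantees concern global minimizers. This paper shows that for the AUC risk a global minimizer is unnecessary. First, whenever the class probability is a monotone function of a linear score, \emph{every stationary point} of the corrupted AUC risk on a large ball is nearly Bayes-optimal, for both BER and AUC, after a one-dimensional histogram step. This holds for every bounded input distribution and every corruption, and a dimension-free oracle inequality covers misspecified models. Second, stochastic gradient descent on the sigmoid AUC risk learns large-margin halfspaces from corrupted labels in polynomial time, from any initialization. Third, the BER risk is super-polynomially weaker: with any symmetric loss, model and optimizer, polynomially many approximate gradients cannot guarantee BER $0.49$ on the same problem. Finally, we characterize the losses whose stationary points are always informative. They are symmetric, saturating and applied to pairs, and none is convex.
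\end{abstract}

\section{Introduction}
In learning from corrupted labels, the nominally positive and nominally negative samples are both unknown mixtures of the two classes \citep{scott,menon15}. \citet{cls} showed that a symmetric loss, one for which $\ell(z)+\ell(-z)$ is constant, is immune to this corruption in AUC maximization. The corrupted risk is an increasing affine function of the clean risk. The same holds for BER minimization \citep{average}.

This immunity is useful only if the risk can be optimized. Label noise defeats convex potential losses \citep{ls10}. The unhinged loss is convex and symmetric \citep{unhinged}, but its minimizer can be inaccurate even on separable data \citep{ls22}. The sigmoid and ramp losses have good global minimizers, but they are non-convex, and a gradient method only finds a stationary point. This difficulty led \citet{cls} to a convex compromise, the barrier hinge loss. It leaves a basic question: on an arbitrary input distribution, what does training with a non-convex symmetric loss actually learn?

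We answer this question, and the answers for BER and AUC are opposite. A stationary point of a bounded symmetric AUC risk may rank the patterns very badly. Yet if a good linear ranker exists, it cannot \emph{mix} the two classes: patterns with nearby scores have nearly the same class probability. Counting corrupted labels in score intervals then repairs the ranking. For example, suppose that the classes have margin $\gamma$. Every stationary point of the corrupted sigmoid AUC risk on a ball of radius $B\ge2/\gamma$ has clean AUC risk at most $8Be^{-\gamma B}$ once its unit score intervals are reordered.

No such guarantee is possible for the BER risk, even with a different model or optimizer (Section~\ref{sec:ber}). Nor is it possible for a non-symmetric loss or a convex loss, including the barrier hinge loss (Section~\ref{sec:char}).

\section{Preliminaries}
This section fixes the setting and describes the histogram step.

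\subsection{Notation}
Patterns $x$ lie in the unit ball of a separable Hilbert space, so kernel features are allowed. Let $P$ and $N$ be the clean class-conditional distributions, and put
\[
\mu=\frac{P+N}{2},\qquad m=\frac{d(P-N)}{d(P+N)}\in[-1,1].
\]
Thus $(1+m(x))/2$ is the class probability under a balanced prior. Unless indicated otherwise, $x$ and $x'$ are independent with law $\mu$. We abbreviate
\[
M=m(x)-m(x'),\qquad z_w=\ip{w}{x-x'}.
\]
The pair $(P,N)$ is \emph{$\gamma$-separated} if some unit vector $v$ has $z_v\ge2\gamma$ almost surely under $P\times N$. The risks of a prediction function $g$ are
\[
R^\ell_{\mathrm{AUC}}(g)=\E_{P\times N}\,\ell(g(x)-g(x')),\qquad
R^\ell_{\mathrm{BER}}(g)=\tfrac12\E_P\,\ell(g(x))+\tfrac12\E_N\,\ell(-g(x)).
\]
Performance is measured on the clean distributions with the zero-one loss $(1-\sign z)/2$. An excess risk is taken relative to the best measurable function.

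\subsection{Symmetric Losses}
We consider surrogate losses $\ell(z)=\ell(0)-\int_0^z\psi$. The slope $\psi$ is locally bounded, has finitely many discontinuities, and is continuous and positive at $0$. For a symmetric loss we take $\psi$ to be even. We call a symmetric loss \emph{bell-shaped} if $\psi$ is nonnegative and non-increasing on $[0,\infty)$, and we scale its argument so that $\psi(1)>0$. Examples are the sigmoid loss with $\psi(z)=1/(2+2\cosh z)$, the ramp loss with $\psi=\frac12\mathbf 1_{[-1,1]}$, and the unhinged loss with $\psi=1$. The first two are bounded.

\subsection{Learning from Corrupted Labels}
The learner receives samples from
\[
\CP=\pi P+(1-\pi)N,\qquad \CN=\pi'P+(1-\pi')N,\qquad \Delta:=\pi-\pi'>0,
\]
and knows neither $\pi$ nor $\pi'$. For the linear score $\ip{w}{x}$, write
\[
R(w)=\E_{P\times N}\,\ell(z_w),\qquad \Rc(w)=\E_{\CP\times\CN}\,\ell(z_w).
\]
Gradients are computed with $\ell'=-\psi$, also at kinks.

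\begin{definition}
A vector $w$ with $\|w\|\le B$ is \emph{$\xi$-stationary for radius $B$} if $\ip{\nabla\Rc(w)}{w-u}\le\xi$ for all $\|u\|\le B$. It is \emph{stationary} if this holds with $\xi=0$. Stationary points of other risks are defined in the same way.
\end{definition}

For a smooth loss, this includes all local minimizers on the ball and all saddle points and local maximizers inside it. For a symmetric loss, $\Rc=\Delta R+\text{constant}$ \citep[Corollary 2]{cls}, so the stationary points do not depend on the corruption. The same affine relation holds for BER, and both relations hold for the zero-one loss.

\subsection{Recalibration}
We use histogram binning \citep{ze}. The \emph{bin} of $x$ is $\lfloor\ip{w}{x}\rfloor$. If $\|w\|\le B$ and $B\ge2$, there are at most $3B$ bins. Draw $n$ fresh patterns from each of $\CP$ and $\CN$, and let $\hat p_j$ and $\hat q_j$ be the fractions that fall in bin $j$. The \emph{recalibrated score} is
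\[
\hat g(x)=\frac{\hat p_j-\hat q_j}{\hat p_j+\hat q_j}\quad\text{for $x$ in bin $j$},\qquad 0/0:=0 .
\]
The information lost by keeping only the bin is measured by
\[
J(w)=\E\sqrt{\Var\bigl(m(x)\bigm|\lfloor\ip{w}{x}\rfloor\bigr)} .
\]
The next proposition turns $J$ into a risk bound (see Appendix~\ref{app:recal}).

\begin{proposition}\label{prop:recal}
Let $\|w\|\le B$, $B\ge2$ and $e_n=\Delta^{-1}\sqrt{3B/n}$. The expected excess BER of $\hat g$ is at most $J(w)/2+e_n$, and its expected excess AUC risk is at most $J(w)+2e_n$. If $P$ and $N$ are mutually singular, its expected AUC risk is at most $J(w)^2/2+2e_n$.
\end{proposition}

\section{Stationary Points in AUC Optimization}
In this section, we bound $J$ at every stationary point of a bounded symmetric AUC risk, and then along stochastic gradient descent (SGD).

\medskip\noindent\textbf{Related work:} AUC-consistency \citep{gz,cls} concerns sequences that approach the globally minimal risk. Guarantees for the stationary points of non-convex classification losses are known under regularity conditions on the inputs \citep{mbm,dktz}. The closest result is that of \citet{dktz}, who treat the pointwise sigmoid loss under Massart noise when the low-dimensional marginals have suitably bounded densities. Like them, we use the fact that the slope of the loss concentrates near zero. Theorem~\ref{thm:char} shows that a pointwise result needs some such condition on the inputs.

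Noisy halfspaces and Lipschitz monotone links are known to be learnable without distributional conditions by specially designed algorithms \citep{bfkv,kalai,ks,kkks,ckst}. Several of these have better exponents than ours, and we do not claim a new learnable class. Our monotonicity step is the one behind regression graphs \citep{kalai} and the Isotron \citep{ks}. Those methods fit a link function during training, as do the omnipredictors of \citet{hty} and \citet{bateni}. \citet{menon12} follow a ranking loss by isotonic regression. Proposition~\ref{prop:bad} shows that a monotone correction is insufficient here. To our knowledge, no earlier work gives a distribution-free guarantee for all stationary points of a non-convex symmetric risk.

\subsection{An Oracle Inequality}
We measure the quality of a comparator $v$ by
\[
D(v)=\E\bigl[(M^2-Mz_v)_+\bigr].
\]
It vanishes when $v$ orders each pair correctly with a score gap of at least $|M|$. For a bounded bell-shaped loss, define
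\[
\Theta(a)=\sup_{z\ge a}z\psi(z),\qquad \Omega(s)=\E\bigl[|M|\,\Theta(s|M|/2)\bigr].
\]
Since $z\psi(z)\le2\int_{z/2}^z\psi$, the function $\Theta$ is bounded and tends to zero. Hence $\Omega(s)\to0$ as $s\to\infty$, uniformly over all distributions. Our main result makes no assumption on $(P,N)$ (see Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Let $\ell$ be a bounded bell-shaped symmetric loss, and let $w$ be $\xi$-stationary for radius $B\ge2$. Then for every $v\ne0$,
\[
J(w)^2\le\frac{3}{\psi(1)}\left(\|v\|\,\Omega\Bigl(\frac{B}{\|v\|}\Bigr)+\psi(0)\,B\,D(v)+\frac{\|v\|\,\xi}{\Delta}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
For the sigmoid loss and any corruption, every stationary point $w$ for radius $B\ge2$ satisfies the following.
\begin{enumerate}
\item[(i)] If $(P,N)$ is $\gamma$-separated and $B\ge2/\gamma$, then $J(w)^2\le16Be^{-\gamma B}$.
\item[(ii)] If $m(x)=F(\ip{v}{x})$ with $\|v\|=1$ and $F$ non-decreasing and $L$-Lipschitz, then $J(w)^2\le16L^2/B$.
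\item[(iii)] For all $(P,N)$ and $v$, we have $J(w)^2\le64\|v\|^2/B+8B\Var(m(x)-\ip{v}{x})$.
\end{enumerate}
\end{corollary}

The reason is easiest to see for separated classes. An even slope gives a pair the same weight in either order, so pairs from the same class cancel in the gradient. Every remaining pair pushes $w$ toward the true separator. A bounded loss gives substantial weight only to pairs with nearby scores, and the norm constraint cannot absorb their push. At a stationary point, therefore, almost no positive pattern has a score close to that of a negative one. The BER risk applies this pressure only near one threshold, whereas the AUC risk applies it at every score level.

Weight decay is covered too. If $\nabla\Rc(w)+\lambda w=0$, then $\ip{\nabla\Rc(w)}{w-u}\le\lambda\|w\|(B-\|w\|)$ for $\|u\|\le B$. So $w$ is $(\lambda^{1/3}/4)$-stationary for radius $B=\max(\|w\|,\lambda^{-1/3})$. The theorem also applies to the last layer of a neural network at a stationary point of the population risk, with $x$ taken to be the bounded learned features.

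\subsection{Consistency of All Stationary Points}
Neither a margin nor a continuous link is needed in the limit (see Appendix~\ref{app:cons}).

\begin{theorem}\label{thm:cons}
Let $\ell$ be a bounded bell-shaped symmetric loss. Suppose that $m(x)=F(\ip{v}{x})$ for a unit vector $v$ and an arbitrary non-decreasing $F$. Then
\[
\lim_{B\to\infty}\ \sup\{J(w): w\text{ is stationary for radius }B\}=0 .
\]
\end{theorem}

Thus all stationary points are consistent for both BER and AUC after recalibration. They also retain the class probability, since the average of $m$ over each bin is within $J(w)$ of $m$ in $L^1(\mu)$. In contrast, the pointwise conditional risk minimizer of a symmetric loss retains only the sign of $m$ \citep[Theorem 8]{cls}.

\subsection{Learning from Finite Samples}
The bound carries over to SGD and to any method that finds a stationary point of the empirical risk (see Appendix~\ref{app:sgd}).

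\begin{theorem}\label{thm:sgd}
Let $\ell$ be the sigmoid loss, $B\ge2$ and $v\ne0$. Put $A=16\|v\|\,\Omega(B/\|v\|)+4B\,D(v)$. Draw $x_1,\dots,x_n$ from $\CP$ and $x'_1,\dots,x'_n$ from $\CN$ independently.
\begin{enumerate}
\item[(a)] From any fixed $w_1$ in the ball of radius $B$, run
\[
w_{t+1}=\mathrm{Proj}_B\Bigl(w_t+\tfrac{4B}{\sqrt n}\,\psi(\ip{w_t}{x_t-x'_t})\,(x_t-x'_t)\Bigr).
\]
If $w$ is uniform among $w_1,\dots,w_n$, then $\E J(w)^2\le A+16\|v\|B/(\Delta\sqrt n)$.
\item[(b)] Let $S$ be the set of stationary points of $n^{-2}\sum_{i,j}\ell(\ip{w}{x_i-x'_j})$ for radius $B$. Then
\[
\E\sup_{w\in S}J(w)^2\le A+128\|v\|B^2/(\Delta\sqrt n).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sgd}
Run SGD as in Theorem~\ref{thm:sgd}(a) with $n\ge16$, and recalibrate with $n$ fresh patterns from each corrupted distribution. If $(P,N)$ is $\gamma$-separated and $B=(\log n)/\gamma$, the expected AUC risk is $O(\epsilon_n)$ and the expected BER is $O(\sqrt{\epsilon_n})$, where
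\[
\epsilon_n=\frac{\log n}{\gamma^2\Delta\sqrt n}.
\]
Under the model of Corollary~\ref{cor:main}(ii) with $L\ge1$ and $B=n^{1/4}$, both expected excess risks are $O(L\Delta^{-1}n^{-1/8})$.
\end{corollary}

No bound depends on the dimension, and no step of the algorithm uses or estimates $\pi$ or $\pi'$.

\subsection{Necessity of Recalibration}
The raw score can be almost completely misordered (see Appendix~\ref{app:bad}).

\begin{proposition}\label{prop:bad}
Let $\ell$ be the sigmoid loss and $\epsilon\in(0,1)$. For all large $B$, some $\frac1{24}$-separated pair in $\R^2$ has a stationary point for radius $B$ whose AUC is $\epsilon$.
\end{proposition}

\section{Hardness of BER Optimization}\label{sec:ber}
In this section, we show that the BER risk cannot replace the AUC risk. If $\ell(z)+\ell(-z)=K$, then
\[
R^\ell_{\mathrm{BER}}(g)=\tfrac K2+\tfrac12(\E_P-\E_N)\,\ell(g(x)).
\]
For any model, the values and derivatives of this risk therefore depend on the data only through numbers of the form $\E_Pq-\E_Nq$. Corruption multiplies these numbers by $\Delta$.

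A \emph{BER query of tolerance $\tau$} specifies a function $q$ with values in $[-1,1]$ and receives $\E_Pq-\E_Nq$ up to an adversarial error of at most $\tau$. It is a correlational statistical query under a balanced prior. This model captures training with approximate gradients, after scaling by their range. It does not capture methods that inspect individual examples. We prove the following lower bound (see Appendix~\ref{app:ber}).

\begin{theorem}\label{thm:ber}
There is $c>0$ such that, for all large $d$, there is a finite family of $(1/d)$-separated pairs in the unit ball of $\R^d$ with the following property. Let a randomized algorithm make at most $d^{\,c\log d}$ adaptive BER queries of tolerance $d^{-c\log d}$ to a uniformly random member. The queries can be answered so that, with probability at least $1-d^{-c\log d}$, its output has BER at least $\frac12-d^{-c}$.

With gradients of the sigmoid AUC risk, polynomially many queries of inverse-polynomial tolerance achieve BER at most $1/d$ on every $(1/d)$-separated pair.
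\end{theorem}

The lower bound holds with clean labels. It allows the algorithm to change its loss and its model at every step, and to recalibrate through further queries. \citet{feldman} proved a super-polynomial correlational lower bound for conjunctions when the target error tends to zero. We use his idea of hiding the concept behind a fixed signed measure, together with the pattern matrix embedding of \citet{sherstov}. The new construction rules out any constant advantage over random guessing.

\section{Losses with Informative Stationary Points}\label{sec:char}
In this section, we determine which losses share the property established above. Let $\mathrm{BER}^*(w)$ be the smallest clean BER of any measurable function of $\ip{w}{x}$. Call a bell-shaped symmetric loss \emph{saturating} if
\[
\inf_{t>0}\frac{t\,\psi(t)}{\ell(0)-\ell(t)}=0 .
\]
Every bounded one is saturating, and the unhinged loss is not. The following dichotomy is summarized in Table~\ref{tab} (see Appendix~\ref{app:char}).

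\begin{theorem}\label{thm:char}
Let $\ell$ be either non-symmetric, or symmetric and bell-shaped.
\begin{enumerate}
\item[(a)] Suppose that $\ell$ is symmetric and saturating. For all $\gamma,\epsilon\in(0,1)$ there is a radius $B$ such that, for every $\gamma$-separated pair and every corruption, all stationary points of the corrupted AUC risk have $\mathrm{BER}^*(w)\le\epsilon$.
\item[(b)] Otherwise, for every $\epsilon>0$ there are $\gamma>0$ and $\pi>\pi'$ such that, for every radius $B$, some $\gamma$-separated pair in $\R^2$ has a stationary point of the corrupted AUC risk with $\mathrm{BER}^*(w)\ge\frac12-\epsilon$.
\item[(c)] For the corrupted BER risk of linear scores, the conclusion of (b) holds for every $\ell$.
\end{enumerate}
\end{theorem}

A convex symmetric loss is affine, so every convex loss falls under (b). Its uninformative stationary point is then a global minimizer. This is a ranking version of the phenomenon of \citet{ls10}, and it survives every transformation of the score.

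\begin{table}[h]
\centering
\caption{The last two columns indicate whether all stationary points are informative in the sense of Theorem~\ref{thm:char}(a).}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
Loss & Convex & Symmetric & BER risk & AUC risk\\\hline
Squared, hinge, logistic, barrier hinge & $\checkmark$ & $\times$ & $\times$ & $\times$\\
Savage & $\times$ & $\times$ & $\times$ & $\times$\\
Unhinged & $\checkmark$ & $\checkmark$ & $\times$ & $\times$\\
Sigmoid, ramp & $\times$ & $\checkmark$ & $\times$ & $\checkmark$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
When a linear ranker is optimal, the non-convexity of a bounded symmetric AUC risk does not obstruct learning from corrupted labels. Every stationary point on a large ball keeps the label information, and a histogram extracts it. Symmetry, saturation and the pairwise form are each necessary for this, and the BER risk is super-polynomially weaker in the query model. We have not optimized the rates, and the misspecification term of Theorem~\ref{thm:main} grows with the radius. Whether that growth is unavoidable remains open.

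\appendix
\section{Proofs}
The density of $P\times N$ with respect to $\mu\times\mu$ is $(1+m(x))(1-m(x'))$, whose antisymmetric part is $M$. Hence every bounded $G$ with $G(x,x')=-G(x',x)$ satisfies
\begin{equation}\label{eq:anti}
\E_{P\times N}\,G=\E[MG],\qquad \E_{\CP\times\CN}\,G=\Delta\,\E_{P\times N}\,G .
\end{equation}
The second identity follows by expanding the mixtures, because $G$ has mean zero under $P\times P$ and $N\times N$. If $\psi$ is even, then $\psi(z_w)(x-x')$ is antisymmetric, and so
\begin{equation}\label{eq:grad}
\nabla\Rc=\Delta\nabla R,\qquad
\Gamma(w,u):=\ip{\nabla R(w)}{w-u}=\E\bigl[\psi(z_w)\,M\,(z_u-z_w)\bigr].
\end{equation}
We write $\rho_j$ for the $\mu$-mass of bin $j$ and $\sigma_j^2$ for the variance of $m$ on it. Thus $J(w)=\sum_j\rho_j\sigma_j$.

\subsection{Proof of Proposition~\ref{prop:recal}}\label{app:recal}
\begin{proof}
By $P-N=2m\mu$ and \eqref{eq:anti},
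\begin{equation}\label{eq:zo}
R^{\zo}_{\mathrm{BER}}(g)=\tfrac12-\tfrac12\E[m\sign g],\qquad
R^{\zo}_{\mathrm{AUC}}(g)=\tfrac12-\tfrac12\E[M\sign(g(x)-g(x'))].
\end{equation}
So $m$ minimizes both risks, and its bin average $\bar m$ minimizes both among functions of the bin. We have $\E|m-\bar m|\le J(w)$. The excess BER of $\bar m$ is $\frac12(\E|m|-\E|\bar m|)\le J(w)/2$. Its excess AUC risk is $\frac12(\E|M|-\E|\bar m(x)-\bar m(x')|)\le J(w)$.

Let $P_j$ and $N_j$ be the class masses of bin $j$. If $P$ and $N$ are mutually singular, then $m=\pm1$ and $\rho_j\sigma_j=\sqrt{P_jN_j}$. The AUC risk of $\bar m$ is then
\[
\tfrac12\sum_{i,j}\min(P_iN_j,P_jN_i)\le\tfrac12\Bigl(\sum_j\sqrt{P_jN_j}\Bigr)^2=\tfrac12J(w)^2 .
\]

By \eqref{eq:zo} applied to the two histograms, $\hat g$ minimizes both empirical corrupted risks among functions of the bin. Let $e$ be the sum of the total variation errors of the histograms. Then $\E e\le\sqrt{3B/n}$ by the Cauchy--Schwarz inequality. Uniformly over functions of the bin, the empirical corrupted BER and AUC risks are within $e/2$ and $e$ of their population values. The corrupted risks of $\hat g$ thus exceed those of $\bar m$ by at most $e$ and $2e$. Dividing by $\Delta$ converts these to differences of clean risks.
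\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any $w$ with $\|w\|\le B$ and set $V=\E[\psi(z_w)M^2]$. Two patterns in the same bin have $|z_w|<1$, so $V\ge2\psi(1)\sum_j\rho_j^2\sigma_j^2$. There are at most $3B$ bins, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:JV}
J(w)^2\le\frac{3B}{2\psi(1)}\,V .
\end{equation}

Let $s=B/\|v\|$ and $u=sv$. Since $Mz_v\ge M^2-(M^2-Mz_v)_+$ and $0\le\psi\le\psi(0)$,
\[
\E[\psi(z_w)Mz_u]\ge sV-s\,\psi(0)D(v).
\]
Considering $|z|\le a$ and $|z|>a$ separately, we have for all $a\ge0$
\begin{equation}\label{eq:split}
\psi(z)|z|\le a\,\psi(z)+\Theta(a).
\end{equation}
With $a=s|M|/2$, this yields $\E[\psi(z_w)|M||z_w|]\le sV/2+\Omega(s)$. By \eqref{eq:grad},
\[
\Gamma(w,u)\ge\frac s2V-s\,\psi(0)D(v)-\Omega(s).
\]
Together with \eqref{eq:JV}, this shows that every $w$ in the ball satisfies
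\begin{equation}\label{eq:key}
J(w)^2\le\frac3{\psi(1)}\Bigl(\|v\|\,\Omega(s)+\psi(0)B\,D(v)+\|v\|\,\Gamma(w,u)\Bigr).
\end{equation}
If $w$ is $\xi$-stationary, then $\Gamma(w,u)\le\xi/\Delta$, because $\|u\|=B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the sigmoid loss, $\psi(0)=1/4$ and $3/\psi(1)\le16$. Moreover, $1+\cosh z\ge2+z^2/2+z^4/24\ge z^2$. Hence $z^2\psi(z)\le1/2$, which gives $\Theta(a)\le1/(2a)$ and $\Omega(s)\le1/s$.

(i) Divide the unit separator by $\gamma$ to obtain a comparator with $D=0$. Here $|M|$ is $2$ or $0$, each with probability $1/2$. So $\Omega(s)=\Theta(s)\le se^{-s}$ for $s\ge1$, and $s=\gamma B$.

(ii) Monotonicity and the Lipschitz bound give $M^2\le LMz_v$, so $D(Lv)=0$.

(iii) We have $M^2-2Mz_v\le(M-z_v)^2$, so $D(2v)\le2\Var(m(x)-\ip{v}{x})$. Use the comparator $2v$. The case $v=0$ follows by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
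\begin{proof}
Let $w$ be stationary for radius $B\ge2$. Monotonicity gives $Mz_v=|M||z_v|$. Combine $\Gamma(w,Bv)\le0$ with \eqref{eq:split} for $a=B|z_v|/2$ to obtain
\[
\frac B2\,\E\bigl[\psi(z_w)|M||z_v|\bigr]\le\epsilon_B:=\E\bigl[|M|\,\Theta(B|z_v|/2)\bigr].
\]
The number $\epsilon_B$ does not depend on $w$. Since $M\ne0$ implies $z_v\ne0$, dominated convergence gives $\epsilon_B\to0$. Let $c_j$ be the mean of $|M||z_v|$ given that both patterns lie in bin $j$. Then $\sum_j\rho_j^2c_j\le2\epsilon_B/(B\psi(1))$, and hence
\[
\sum_j\rho_j\sqrt{c_j}\le\sqrt{6\epsilon_B/\psi(1)} .
\]

Fix $\kappa>0$. Lipschitz functions are dense in $L^1$ of any probability measure on $\R$. So there are $L$ and an $L$-Lipschitz $\tilde F$ such that $e(x)=|m(x)-\tilde F(\ip{v}{x})|$ has mean at most $\kappa$. Let $e_j$ be its mean on bin $j$. From $|M|\le L|z_v|+e(x)+e(x')$ and $|M|\le2$, we get $2\sigma_j^2\le Lc_j+4e_j$. Therefore
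\[
J(w)\le\sqrt{L/2}\sum_j\rho_j\sqrt{c_j}+\sum_j\rho_j\sqrt{2e_j}\le\sqrt{3L\epsilon_B/\psi(1)}+\sqrt{2\kappa}.
\]
Let $B\to\infty$ and then $\kappa\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sgd} and Corollary~\ref{cor:sgd}}\label{app:sgd}
\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $u=Bv/\|v\|$. By \eqref{eq:key}, $J(w)^2\le A+16\|v\|\max(\Gamma(w,u),0)$. For a random $w$, taking expectations in \eqref{eq:key} first gives $\E J(w)^2\le A+16\|v\|\max(\E\Gamma(w,u),0)$.

(a) We use the argument of \citet{zink}. The stochastic gradient $G_t=-\psi(\ip{w_t}{x_t-x'_t})(x_t-x'_t)$ has norm at most $1/2$ and conditional mean $\Delta\nabla R(w_t)$. With $\alpha=4B/\sqrt n$,
\[
\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\alpha\ip{G_t}{w_t-u}+\alpha^2/4 .
\]
Summing over $t$ gives $\sum_t\ip{G_t}{w_t-u}\le2B^2/\alpha+n\alpha/8=B\sqrt n$. Thus $\E\Gamma(w,u)\le B/(\Delta\sqrt n)$.

(b) Put $f_w(x,x')=\psi(z_w)(z_u-z_w)$. Its mean under $\CP\times\CN$ is $\Delta\Gamma(w,u)$. For $w\in S$, its empirical mean is nonpositive. Hence
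\[
\sup_{w\in S}\Delta\Gamma(w,u)\le Y:=\sup_{\|w\|\le B}\Bigl(\E_{\CP\times\CN}f_w-\frac1{n^2}\sum_{i,j}f_w(x_i,x'_j)\Bigr),
\]
and $Y\ge0$ because $f_u=0$. The double average is an average, over the $n$ cyclic shifts, of means of $n$ independent pairs. By Jensen's inequality, it suffices to bound the expected supremum for one shift.

Since $|\psi'|\le\psi\le1/4$, the map $z\mapsto\psi(z)(z_u-z)$ is $2B$-Lipschitz on $[-2B,2B]$. The contraction inequality states that composing with $\Lambda$-Lipschitz maps multiplies a Rademacher average by at most $\Lambda$ \citep{lt}. Symmetrization with independent signs $\varepsilon_i$ now gives
\[
\E Y\le2\cdot2B\cdot\E\sup_{\|w\|\le B}\frac1n\sum_i\varepsilon_i\ip{w}{x_i-x'_i}\le\frac{8B^2}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Use the comparators from the proof of Corollary~\ref{cor:main}. In the separated case, $A\le16(\log n)/(\gamma n)$, so $\E J(w)^2\le32\epsilon_n$, and $e_n=O(\epsilon_n)$. In the Lipschitz case, $\E J(w)^2\le16(L^2+L/\Delta)n^{-1/4}$ and $e_n=O(\Delta^{-1}n^{-3/8})$. Apply Proposition~\ref{prop:recal}, Jensen's inequality and the fact that the risks are at most $1$.
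\end{proof}

\subsection{Proof of Proposition~\ref{prop:bad}}\label{app:bad}
\begin{proof}
Let $\rho=(1-\epsilon)\psi(B/2)/(\epsilon\psi(B/4))$, which is at most $1/6$ for large $B$. Let $N$ be the point mass at the origin. Let $P$ put mass $\epsilon$ at $(1/4,-3\rho/4)$ and mass $1-\epsilon$ at $(-1/2,3/4)$. The vector $(1,1)/\sqrt2$ shows that the pair is $\frac1{24}$-separated. At $w=(B,0)$,
\[
-\nabla R(w)=\epsilon\,\psi(B/4)\,(1/4-\rho/2,\ 0).
\]
This is a positive multiple of $w$, so $w$ is stationary. Only the first positive point is ranked above the origin, so the AUC is $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ber}}\label{app:ber}
\begin{proof}
Let $k$ be the largest integer with $2^{33k}\le d$, and put
\[
\lambda=2^{-k},\qquad H=32^k,\qquad p=(4kH+1)^2,\qquad r=p+2k .
\]
Then $p$ is odd, and $2^{10k}\le r\le2^{11k}$ for large $k$. We first build a function on $\{\pm1\}^r$ whose sign is a halfspace on its support, but whose Fourier expansion below degree $k$ is constant.

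\emph{Step 1: two adjacent slices.} Let $W$ be the uniform probability measure on $\{2,4,\dots,2H\}$. Define signed measures on the odd integers by
\[
\nu_0=\delta_1-\delta_{-1},\qquad \nu=(\delta_0-W*W)^{*k}*\nu_0 .
\]
As a convolution of $k+1$ measures of total mass zero, $\nu$ annihilates polynomials of degree at most $k$. It is supported in $[-1,\sqrt p\,]$. Since $W*\nu_0=(\delta_{2H+1}-\delta_1)/H$, every atom of $W^{*2j}*\nu_0$ with $j\ge1$ has size at most $2/H^2$. Expanding the power shows that every atom of $\nu_0-\nu$ has size at most $2^{k+1}/H^2$.

For uniform $a\in\{\pm1\}^p$, let $t=\sum_ia_i$, and let $\beta$ be its probability mass function. For odd $|t|\le\sqrt p$ we have $\beta(t)\ge c_0/\sqrt p$, with an absolute constant $c_0>0$. Set
\[
F_0(a)=\frac{\nu_0(t)}{\beta(t)},\qquad F_1(a)=\frac{\nu_0(t)-\nu(t)}{\beta(t)} .
\]
Then $4^k|F_1|=O(k8^k/H)\le\lambda$ for large $k$. The conditional mean, given $t$, of a polynomial of degree at most $k$ in $a$ is a polynomial of degree at most $k$ in $t$. Hence $F_0-F_1$ is orthogonal to all polynomials of degree at most $k$.

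\emph{Step 2: hiding the correction.} For $b\in\{\pm1\}^{2k}$, let $I(b)$ indicate that all coordinates are $1$, and let
\[
Z(b)=\prod_{i=1}^k\frac{b_{2i-1}+b_{2i}+b_{2i-1}b_{2i}}3 .
\]
All monomials of $Z$ have degree at least $k$. Also $Z=1$ when $I=1$, and $|Z|\le1/3$ when $I=0$. Define
\[
h(a,b)=\lambda+4^k(F_0-F_1)\,I+(4^kF_1-\lambda)\,Z .
\]
Then $h-\lambda$ has no Fourier coefficient of degree below $k$. When $I=0$, we have $h\ge\lambda-2\lambda/3>0$. When $I=1$, we have $h=4^kF_0$, which is positive for $t=1$, negative for $t=-1$, and zero otherwise. Under the uniform distribution, the negative and positive parts of $h$ thus have means $\E h^-=1$ and $\E h^+=1+\lambda$. The affine function
\[
f(a,b)=t+p\sum_i(1-b_i)
\]
is at least $1$ where $h>0$ and equals $-1$ where $h<0$.

\emph{Step 3: the family.} A member $\theta$ consists of indices $j_1,\dots,j_r\in\{1,\dots,r\}$ and signs $s_1,\dots,s_r$. For $X\in\{\pm1\}^{r\times r}$, let $h_\theta(X)=h(s_1X_{1j_1},\dots,s_rX_{rj_r})$. Identify $X$ with the unit vector $X/r$, and let $U$ be the uniform distribution on these vectors. Let $x_*$ be the unit vector in one further coordinate. Define
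\[
P_\theta=\frac{h_\theta^+\,U}{1+\lambda},\qquad N_\theta=\frac{h_\theta^-\,U+\lambda\delta_{x_*}}{1+\lambda}.
\]
Lift $f$ in the same way, and give the further coordinate the coefficient $-2kp-1$, so that $f(x_*)=-1$. The linear part has norm at most $r\sqrt{p+2kp^2}+2kp+1\le r^3\le d$. So the pair is $(1/d)$-separated, in dimension $r^2+1\le d$.

\emph{Step 4: queries.} Fix a query $q$ and put $q_0=\lambda(\E_Uq-q(x_*))/(1+\lambda)$. This number does not depend on $\theta$, and $|q_0|\le2\lambda$. Moreover,
\[
(1+\lambda)(\E_{P_\theta}q-\E_{N_\theta}q-q_0)=\E_U[(h_\theta-\lambda)q]
=\sum_{|S|\ge k}\hat h(S)\,\hat q\bigl(\{(i,j_i):i\in S\}\bigr)\prod_{i\in S}s_i .
\]
Square this and average over $\theta$. The signs remove the cross terms. A given set of $l$ coordinates of $X$ occurs with probability at most $r^{-l}$. Since $|\hat h(S)|\le\E|h|\le3$, Parseval's identity bounds the average by $9r^{-k}$. With $\tau=r^{-k/4}$, the answer $q_0$ is therefore valid except with probability $9r^{-k/2}$.

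Answer $q_0$ whenever it is valid, and the true value otherwise. Fix the random bits of the algorithm and consider the run in which every answer is $q_0$. This run does not depend on $\theta$. Count the sign of its output $g$ as one more query. If there are at most $r^{k/4}$ queries in total, all these answers are valid with probability at least $1-9r^{-k/4}$. In that case the actual run is this run, and
\[
R^{\zo}_{\mathrm{BER}}(g)=\tfrac12-\tfrac14(\E_{P_\theta}-\E_{N_\theta})\sign g\ge\tfrac12-\tfrac14(2\lambda+\tau)\ge\tfrac12-\lambda .
\]
Since $k$ and $\log r$ are both of order $\log d$, the lower bound follows.

\emph{Step 5: the upper bound.} Let $(P,N)$ be $(1/d)$-separated. Run $n$ steps of the iteration in Theorem~\ref{thm:sgd}(a) with $B=d\log n$, using gradients of $R$ that have error at most $n^{-1/2}$ in norm. The same summation gives $\frac1n\sum_t\Gamma(w_t,u)=O(B/\sqrt n)$. By \eqref{eq:key}, some iterate has $J^2=O(d^2n^{-1/2}\log n)$.

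For each iterate, label each bin by the sign of a BER query for its indicator. With tolerance $n^{-1/2}$, the resulting BER is at most $J/2+O(B/\sqrt n)$. One further query per iterate selects a classifier within $O(n^{-1/2})$ of the best. Taking $n=d^9$ gives BER at most $1/d$ for large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}
\begin{proof}
Note that $2\,\mathrm{BER}^*(w)$ is the mass of the common part of the two class distributions of the score. Call this mass $o$.

\emph{(a)} Take $t>0$ and $B=t/\gamma$. Let $v$ be the unit separator and $w$ a stationary point. Then $\E_{P\times N}[\psi(z_w)(Bz_v-z_w)]\le0$, where $Bz_v\ge2t$ and $|z_w|\le2B$. The integrand is at least $t\psi(z_w)$ when $|z_w|\le t$, and at least $-2B\psi(t)$ otherwise. Hence
\[
\E_{P\times N}\bigl[\psi(z_w)\mathbf 1\{|z_w|\le t\}\bigr]\le2\psi(t)/\gamma .
\]
For $0<a\le B$, partition $[-B,B]$ into at most $3B/a$ intervals of length at most $a$. The Cauchy--Schwarz inequality, applied to the common part, gives $(P\times N)(|z_w|\le a)\ge o^2a/(3B)$. Integrating over the level sets of the non-increasing function $\psi\mathbf 1_{[0,t]}$, we see that the left side above is at least $\frac{o^2}{3B}\int_0^t\psi$. Therefore
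\[
o^2\le\frac6{\gamma^2}\cdot\frac{t\psi(t)}{\ell(0)-\ell(t)},
\]
which a suitable $t$ makes arbitrarily small.

In the remaining cases $w=(B,0)$. We prove stationarity by showing that the negative gradient is a nonnegative multiple of $w$.

\emph{(b), symmetric losses.} Here $t\psi(t)\ge c\int_0^t\psi$ for some $c>0$ and all $t>0$, and we may use clean labels. Let $t,t'$ be independent and uniform on $[0,1/8]$, and let $\kappa\in(0,1/4]$. Let $N$ be the law of $(t',-t')$. Let $P$ give mass $1-\alpha$ to the law of $(t,\kappa-t)$ and mass $\alpha$ to $(1/2,-1/4)$. The direction $(1,1)$ separates the pair with $2\gamma=\kappa/\sqrt2$. Since $\psi$ is even,
\[
-\nabla R(w)=(1-\alpha)(0,\kappa A_0)+\alpha(A_1,-A_2),
\]
where $A_1\ge0$ and
\[
A_0=\E\psi(B(t-t'))\le\frac{16}B\int_0^B\psi\le\frac{16\psi(B)}c,\qquad
A_2=\E\bigl[(\tfrac14-t')\psi(B(\tfrac12-t'))\bigr]\ge\frac{\psi(B)}8>0 .
\]
Choose $\alpha$ so that the second coordinate vanishes. Then $\alpha\le128\kappa/c$ for every $B$, and $o\ge1-\alpha$. Take $\kappa$ small.

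\emph{(b), non-symmetric losses.} There is $r\ne0$ such that $\psi$ is continuous at $\pm r$ and $\psi(r)<\psi(-r)$. Put $F(a)=\pi\psi(a)-\pi'\psi(-a)$, and fix $\pi>\pi'$ so close to $1/2$ that $F(r)<0$. Since $F(0)=\Delta\psi(0)>0$, there is a small $r'>0$ with $F(r')>0$ and with $\psi$ continuous at $\pm r'$ and $\pm(r-r')$. Fix $\theta>0$ with $\theta rF(r)+r'F(r')>0$, and set $B_0=2\max(|r|,r')$.

Let $N$ be the point mass at the origin. If $P$ has atoms $x_i$, then $-\nabla\Rc(w)=\sum_if_ix_i$, where
\[
f_i=P(x_i)\Bigl(\pi\,\E_{x\sim\CN}\,\psi(\ip{w}{x_i-x})-\pi'\,\E_{x\sim\CP}\,\psi(\ip{w}{x-x_i})\Bigr).
\]
These coefficients depend only on the masses and the scores.

For $B\ge B_0$, let $P$ put mass $\alpha\theta$ at $x_1=(r/B,1/2)$, mass $\alpha$ at $x_2=(r'/B,\kappa)$, and the rest at $x_3=(0,\kappa)$. The $f_i$ do not depend on $B$ or $\kappa$. As $\alpha\to0$,
\[
f_1=\alpha\theta(F(r)+O(\alpha)),\qquad f_2=\alpha(F(r')+O(\alpha)),\qquad f_3=F(0)+O(\alpha).
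\]
Fix a small $\alpha$ and take $\kappa=-f_1/(2f_2+2f_3)\in(0,1/2)$. The negative gradient is $((rf_1+r'f_2)/B,\,0)$, and its first coordinate is positive. The direction $(0,1)$ separates the pair with $2\gamma=\kappa$, and $o\ge1-\alpha(1+\theta)$.

For $B<B_0$, fix $a\in(0,1/2]$ such that, on $[-aB_0,aB_0]$, the slope $\psi$ is continuous and $F(0)/2\le F\le2F(0)$. Let $P$ put mass $\alpha$ at $x_1=(a,-a/2)$ and the rest at $x_2=(0,\kappa)$. Uniformly in $B$, we have $f_1=\alpha(F(aB)+O(\alpha))$ and $f_2=F(0)+O(\alpha)$. Fix a small $\alpha$ and take $\kappa=af_1/(2f_2)\in[a\alpha/8,2a\alpha]$. The negative gradient is $(af_1,0)$ with $f_1>0$. The direction $(1,1)$ separates the pair with a margin bounded below independently of $B$, and $o\ge1-\alpha$. Let $\gamma$ be the smaller of the margins in the two constructions.

\emph{(c)} For a non-symmetric loss, the last two constructions apply with $f_i=\frac12P(x_i)F(\ip{w}{x_i})$.

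For a symmetric loss, take $\alpha\in(0,1/3]$ and $\kappa=\alpha/(2-2\alpha)$. Let $P$ put mass $1-\alpha$ at $(1/2,\kappa-1/2)$ and mass $\alpha$ at $(1/2,-1/4)$. Let $N$ put mass $1-\alpha$ at $(1/2,-1/2)$ and mass $\alpha$ at $(-1/2,1/4)$. The direction $(1,1)$ separates the pair with $2\gamma=\kappa/\sqrt2$. All scores are $\pm B/2$, so the negative gradient of the corrupted BER risk is
\[
\tfrac\Delta2\,\psi(B/2)\,(\E_Px-\E_Nx)=\tfrac\Delta2\,\psi(B/2)\,(\alpha,0).
\]
Thus $w$ is stationary for every $B$, while $o=1-\alpha$. Take $\alpha$ small.
\end{proof}
\end{document}
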